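# Unbiased spectral sparsification by reverse iterative sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for a small reweighted subset of the rows of a matrix $X\in\mathbb R^{n\times d}$ that can replace $X$ in least squares computations. Two kinds of guarantee are known. Volume sampling satisfies exact expectation formulas, but its samples can be badly conditioned. The sparsifiers of Batson, Spielman and Srivastava are well conditioned and have linear size, but they satisfy no such formulas.

We show that both guarantees can be had at once. One sweep over the rows returns a sample that is a spectral sparsifier with probability one, and whose inverse covariance matrix and pseudoinverse are exactly unbiased. Its expected size is at most twice the Batson–Spielman–Srivastava bound. No general position assumption is needed, and the same rows serve every larger ridge parameter and every subset of the features.

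We then prove that a hard limit on the sample size can be imposed without creating any bias. In particular, the Laplacian pseudoinverse of every connected graph is a convex combination of the pseudoinverses of its linear-size sparsifiers. Its spanning tree distribution is the same convex combination of theirs.

## 1 Introduction

We begin with one dimension. Given numbers $x_1,\dots,x_n$, let $A=\sum_i x_i^2$. Draw one index $i$ with probability $x_i^2/A$ and give it the weight $A/x_i^2$. This sample has two properties. Its weighted sum of squares equals $A$ in every outcome. Also, for any responses $y_1,\dots,y_n$, its least squares solution $y_i/x_i$ is an unbiased estimate of the solution on all the points.

In higher dimensions the two properties have been obtained by different methods. Unbiasedness comes from volume sampling (Dereziński and Warmuth, 2018). Approximation of $X^\top X$ by $O(d)$ rows comes from the barrier method (Batson et al., 2012). One cannot combine them by discarding the badly conditioned volume samples, because the expectation formulas depend on those samples. We construct a distribution with both properties. Our contributions are summarized in the next four paragraphs.

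**Linear size without inversion bias.** Let $X$ have rows $x_i^\top$, fix $\lambda\ge0$, and for $u\in\mathbb R^n_{\ge0}$ put
$$A(u)=\sum_{i=1}^n u_ix_ix_i^\top+\lambda I,\qquad A=A(\mathbf 1).$$
Throughout, $A\succ0$ and zero rows have been discarded. The leverage scores are $l_i=x_i^\top A^{-1}x_i$, and the statistical dimension is $d_\lambda=\sum_i l_i\le d$.

For any $\epsilon\in(0,1)$ we sample $u$, with support $S$, so that
$$\frac{1-\epsilon}{1+\epsilon}A\preceq A(u)\preceq\frac{1+\epsilon}{1-\epsilon}A\quad\text{always},\qquad \mathbb E|S|\le\frac{2d_\lambda}{\epsilon^2},$$
$$\mathbb E\big[A(u)^{-1}\big]=A^{-1},\qquad \mathbb E\big[A(u)^{-1}X^\top\operatorname{diag}(u)\big]=A^{-1}X^\top .$$
For $\lambda=0$, Batson et al. obtain the same spectral interval with $\lceil d/\epsilon^2\rceil$ rows. So exact unbiasedness costs at most a factor of two in expected size over their bound. For $n\ge d$ our algorithm takes time $O(nd^2)$.

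**One sample for all models.** Volume sampling is tied to one regression problem: its distribution changes when a feature is dropped or a penalty is added. Our set $S$ is drawn once. Afterwards one may pick any subspace of the features and any larger quadratic penalty. There are weights on $S$ for which the spectral bounds and the expectation formulas hold for that model.

**Samples of fixed size.** Let $\lambda=0$ and $s\ge C_0d$, where $C_0$ is an absolute constant. We prove that the expectation formulas can be met by a distribution in which *every* outcome has at most $s$ rows and spectral error $O\big(\sqrt{(d/s)\log(s/d)}\big)$. Its least squares estimator is unbiased and has expected loss at most $1+O(d/s)$ times the optimum. This also answers the question of Dereziński and Warmuth on unbiased estimators of linear size. Unlike our first result, this is an existence theorem.

**Graphs.** For edge incidence matrices, our results give random linear-size sparsifiers in which all effective resistances are unbiased. A random spanning tree of the random sparsifier is distributed exactly as a random spanning tree of the original graph.

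**Related work.** Dereziński and Warmuth (2018) introduced reverse iterative sampling, and with it the method of proving an expectation formula one deletion at a time. We follow that method. Their formula for the inverse covariance matrix is guaranteed to be an equality only for $\lambda=0$ and when every row subset of the sampled size has full rank. This condition fails for most graphs.

Rescaled volume sampling gives unbiased estimators with loss factor $1+\eta$ from $O(d\log d+d/\eta)$ rows (Dereziński et al., 2018, 2022). To our knowledge this is the best published bound for an unbiased estimator. Chen and Price (2019) and Dolbeault and Chkifa (2023) remove the logarithm but do not obtain unbiasedness. Determinantal identities have also been used to debias distributed ridge regression and Newton steps (Dereziński and Mahoney, 2019; Dereziński et al., 2020).

The term *inversion bias* is from Dereziński et al. (2021), who make this bias small with sketches that mix rows. Niu et al. (2025, 2026) reduce it for row sampling by correcting the importance weights with leverage scores. Our weights can be viewed as a sequential form of their correction that is exact.

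Our algorithm draws on two earlier ideas.

* Bravo-Hermsdorff and Gunderson (2019) delete, contract or reweight one edge at a time so that the Laplacian pseudoinverse is preserved in expectation. Li and Schild (2018) use a related martingale. The step in Lemma 2.1 is such a move without contraction.
* Sampling in proportion to barrier scores is due to Lee and Sun (2015). Cohen et al. (2016) use it in a single sweep, with each row bringing its own slack.

We make the inverse a martingale while the inverses of both barrier matrices remain supermartingales. The separation argument in Section 4 is in the spirit of the work of Austrin and Håstad (2011) on supports of $k$-wise independent distributions.

**Outline of the paper.** Section 2 proves the expectation formulas for an arbitrary adaptive deletion rule. Section 3 gives a rule that yields sparsifiers of linear size, followed by its consequences. Section 4 treats samples of fixed size, and Section 5 lists open problems.

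## 2 Reverse iterative sampling with reweighting

In this section $v_1,\dots,v_n\in\mathbb R^k$ are arbitrary vectors, $R\succeq0$, and
$$H(u)=\sum_i u_iv_iv_i^\top+R,\qquad H=H(\mathbf 1)\succ0 .$$
We start from the full set and visit each row once. The row is either deleted or given a larger weight. The following lemma says how large that weight should be. We allow negative definite matrices because Section 3 needs them.

**Lemma 2.1.** *Let $M$ be a positive or negative definite matrix, $x$ a vector, and $z=x^\top M^{-1}x$. Let $t>0$ and $p\in(0,1)$ satisfy $tz<p$. Define*
$$\tau=\begin{cases}\dfrac{t(1-tz)}{p-tz}&\text{with probability }p,\\[2mm] 0&\text{otherwise,}\end{cases}\qquad M'=M+(\tau-t)xx^\top .$$
*Then $M'$ is definite with the same sign as $M$, and for every affine function $f$,*
$$\mathbb E\Big[\frac{f(\tau)}{\det M'}\Big]=\frac{f(t)}{\det M}.$$
*In particular, $\mathbb E[M'^{-1}]=M^{-1}$.*

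**Proof.** The ratio $\rho=\det M'/\det M$ equals $1+(\tau-t)z$. This is $1-tz$ when $\tau=0$, and $p(1-tz)/(p-tz)$ otherwise. Both values are positive. A rank one update with a positive determinant ratio preserves definiteness. Moreover,
$$\mathbb E\Big[\frac1\rho\Big]=\frac{1-p}{1-tz}+\frac{p-tz}{1-tz}=1,\qquad \mathbb E\Big[\frac\tau\rho\Big]=p\cdot\frac tp=t .$$
This proves the formula for $f(\tau)=1$ and $f(\tau)=\tau$, and hence for all affine $f$. The last claim follows because every entry of the adjugate of $M'$ is affine in $\tau$. ∎

Consider coins $s_1,\dots,s_n\in\{0,1\}$. Given the earlier coins, $s_i=1$ with a probability $p_i\in(0,1]$ that may depend on them. Start with $u=\mathbf 1$. At step $i$ compute $z_i=v_i^\top H(u)^{-1}v_i$ from the *current* weights, and set
$$u_i\leftarrow s_i\,\frac{1-z_i}{p_i-z_i}\quad\text{if }p_i<1,\qquad u_i\leftarrow1\quad\text{if }p_i=1. \tag{2.1}$$
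If $\tau$ is the weight that a surviving row receives, then the deletion probability is $1-p_i=(1-z_i)(1-1/\tau)$. The factor $1-z_i$ is the deletion weight used by reverse iterative volume sampling. The second factor is now free to choose.

A polynomial $f(u)$ is *multi-affine* if it is affine in each coordinate separately.

**Theorem 2.2.** *Suppose that at every step either $p_i=1$ or $z_i<p_i$. Then $H(u)\succ0$ throughout, and for every multi-affine $f$ the final weights satisfy*
$$\mathbb E\Big[\frac{f(u)}{\det H(u)}\Big]=\frac{f(\mathbf 1)}{\det H}. \tag{2.2}$$

**Proof.** Step $i$ changes only $u_i$. By Lemma 2.1 with $t=1$, it preserves definiteness and the conditional expectation of $f(u)/\det H(u)$. ∎

### 2.1 Expectation formulas

For a response vector $y\in\mathbb R^n$ let
$$L_u(w)=\sum_i u_i(v_i^\top w-y_i)^2+w^\top Rw,\qquad w(u)=\operatorname*{argmin}_wL_u(w).$$
Write $L=L_{\mathbf 1}$ and $w^*=w(\mathbf 1)$. Computing $w(u)$ requires only the responses in the support of $u$.

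**Corollary 2.3.** *Let $u\ge0$ be a finitely supported random vector with $H(u)\succ0$. Suppose that (2.2) holds for all multi-affine $f$ of degree at most $k+1$. Then for every $y$:*

1. *$\mathbb E[H(u)^{-1}]=H^{-1}$.*
2. *$\mathbb E[w(u)]=w^*$ and $\mathbb E[L_u(w(u))]=L(w^*)$.*
3. *If $R=0$, a size $k$ volume sample from the rows $\sqrt{u_i}\,v_i$ is distributed as a size $k$ volume sample from the rows $v_i$.*
4. *If $H(u)\succeq\alpha H$ always and $\mathbb E[u_i]\le1+\theta$ for all $i$, where $\alpha>0$ and $\theta\ge0$, then*
$$\mathbb E[L(w(u))]\le(1+\theta/\alpha)\,L(w^*).$$

**Proof.** A $j\times j$ determinant of the form $\det(C+\sum_iu_ig_ih_i^\top)$ is multi-affine in $u$ and has degree at most $j$. Each of the following is, up to sign, such a determinant divided by $\det H(u)$:

* an entry of $H(u)^{-1}$, by the cofactor formula;
* a coordinate of $w(u)=H(u)^{-1}\sum_iu_iv_iy_i$, by Cramer's rule;
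* the value $L_u(w(u))$, which is the Schur complement of $H(u)$ in
$$\sum_iu_i\begin{pmatrix}v_i\\y_i\end{pmatrix}\begin{pmatrix}v_i\\y_i\end{pmatrix}^{\!\top}+\begin{pmatrix}R&0\\0&0\end{pmatrix}.$$

This proves parts 1 and 2.

Given $u$, volume sampling picks a $k$-set $T$ with probability
$$\frac{\prod_{i\in T}u_i}{\det H(u)}\,\det\Big(\sum_{i\in T}v_iv_i^\top\Big).$$
Applying (2.2) gives part 3.

For part 4 let $\Delta=w(u)-w^*$. Expanding each quadratic at its minimizer,
$$L_u(w^*)-L_u(w(u))=\Delta^\top H(u)\Delta\ \ge\ \alpha\,\Delta^\top H\Delta=\alpha\big(L(w(u))-L(w^*)\big).$$
By part 2, the left side has expectation at most $\theta L(w^*)$. ∎

## 3 Unbiased sparsifiers of linear size

We return to the matrix $X$ and the parameter $\lambda$. A *model* is a pair $(V,R)$, where $V\in\mathbb R^{d\times k}$ has full column rank and $R\succeq\lambda V^\top V$. It defines the vectors $v_i=V^\top x_i$, so that
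$$H(u)=V^\top A(u)V+(R-\lambda V^\top V).$$
The basic model $(I,\lambda I)$ has $H(u)=A(u)$. Other choices select features, impose linear constraints or add regularization. Fix $\epsilon\in(0,1)$ and put
$$\alpha=\frac{1-\epsilon}{1+\epsilon},\qquad\beta=\frac{1+\epsilon}{1-\epsilon}.$$

The following algorithm selects the rows. It does not depend on the model.

> **Algorithm BarrierDelete$(X,\lambda,\epsilon)$**
>
> 1. Set $G^-\leftarrow\frac{1}{1+\epsilon}X^\top X+\lambda I-\alpha A$ and $G^+\leftarrow\beta A-\frac1{1-\epsilon}X^\top X-\lambda I$.
> 2. For $i=1,\dots,n$:
>    * $a_i\leftarrow x_i^\top(G^-)^{-1}x_i$ and $b_i\leftarrow x_i^\top(G^+)^{-1}x_i$
>    * $p_i\leftarrow\min\{1,(a_i+b_i)/\epsilon\}$
>    * $q_i\leftarrow p_i-a_i$ if $p_i<1$, and $q_i\leftarrow1$ otherwise
>    * draw $s_i\sim\mathrm{Bernoulli}(p_i)$
>    * $G^-\leftarrow G^-+\big(\frac{s_i}{p_i}-\frac1{1+\epsilon}\big)x_ix_i^\top$
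>    * $G^+\leftarrow G^+-\big(\frac{s_i}{q_i}-\frac1{1-\epsilon}\big)x_ix_i^\top$
> 3. Return $S=\{i:s_i=1\}$ and $p_1,\dots,p_n$.

**Theorem 3.1.** *BarrierDelete uses $O((n+d)d^2)$ arithmetic operations, and*
$$P(i\in S)\le\frac{2l_i}{\epsilon^2},\qquad\mathbb E|S|\le\frac{2d_\lambda}{\epsilon^2}.$$
*For every model, rule (2.1) applied to these coins gives nonnegative weights $u$ with support $S$, such that:*

1. *$\alpha H\preceq H(u)\preceq\beta H$ in every outcome.*
2. *Formula (2.2) holds for every multi-affine $f$. In particular, $\mathbb E[H(u)^{-1}]=H^{-1}$, and $\mathbb E[w(u)]=w^*$ for every $y$.*
3. *If $\epsilon\le1/4$, then $\mathbb E[L(w(u))]\le(1+4\epsilon^2)L(w^*)$ for every $y$.*

The matrices $G^-$ and $G^+$ are lower bounds on the distances from $A(u)$ to the barriers $\alpha A$ and $\beta A$. An unvisited row has true weight 1, but it is counted with weight $\frac1{1+\epsilon}$ in $G^-$ and with weight $\frac1{1-\epsilon}$ in $G^+$. This margin pays for the row's own coin toss.

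**Lower bounds.** For fixed $\epsilon$ and large $d$, order $d/\epsilon^2$ rows are needed for part 1 alone, already for the complete graph (Batson et al., 2012).

Rescaled volume sampling does not reach this size. Let $X$ consist of equally many copies of each standard basis vector. Leveraged volume sampling of size $s$ takes one copy of each vector and $s-d$ independent uniform rows, all with the same weight. For $s=O(d)$, the usual balls-in-bins bounds show that with high probability one vector gets no further copy while another gets an unbounded number. The condition number is then unbounded.

### 3.1 The barrier supermartingales (proof of Theorem 3.1)

Section 4 uses larger probabilities than the ones in the algorithm. Call a rule for choosing $p_i$ *admissible* if it depends only on the earlier coins and
$$\min\{1,(a_i+b_i)/\epsilon\}\le p_i\le1 .$$
The next two lemmas hold for every admissible rule. Let $G_i^\pm$ be the matrices after step $i$, and put $\gamma^-=\frac\epsilon{1+\epsilon}$ and $\gamma^+=\frac\epsilon{1-\epsilon}$. From the initialization,
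$$G_0^\pm\succeq\gamma^\pm A,\quad\text{with equality if }\lambda=0. \tag{3.1}$$

**Lemma 3.2.** *For both signs, $G_i^\pm\succ0$ in every outcome, and*
$$\mathbb E\big[(G_i^\pm)^{-1}\,\big|\,s_1,\dots,s_{i-1}\big]\preceq(G_{i-1}^\pm)^{-1}.$$

**Proof.** We use induction on $i$ and drop the index from $a_i,b_i,p_i,q_i,x_i$. If $p=1$, then $G_i^\pm=G_{i-1}^\pm+\gamma^\pm xx^\top$ and both claims are clear. So let $p<1$. Admissibility gives
$$a+b\le\epsilon p. \tag{3.2}$$

Apply Lemma 2.1 with $M=G_{i-1}^-$, $t=\frac1{1+\epsilon}$ and $z=a$, using the coin $s_i$. The condition $tz<p$ holds by (3.2). The nonzero value of $\tau$ is
$$\frac{1-ta}{(1+\epsilon)p-a}\le\frac1p .$$
So $G_i^-\succeq M'\succ0$ for both values of the coin. Hence $(G_i^-)^{-1}\preceq M'^{-1}$, and the conditional mean of the right side is $(G_{i-1}^-)^{-1}$.

Now apply Lemma 2.1 with $M=-G_{i-1}^+$, $t=\frac1{1-\epsilon}$ and $z=-b$. By (3.2), the nonzero value of $\tau$ is
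$$\frac{1+tb}{(1-\epsilon)p+b}\ge\frac1{p-a}=\frac1q .$$
So $G_i^+\succeq-M'\succ0$, and we conclude in the same way. ∎

**Lemma 3.3.** *For every model and every $i$, we have $z_i\le a_i$ and $s_i/p_i\le u_i\le s_i/q_i$. For $i=0,\dots,n$, the weights after step $i$ satisfy*
$$\alpha A+G_i^-\preceq A(u)\preceq\beta A-G_i^+ . \tag{3.3}$$

**Proof.** The left side of (3.3) is $A(\cdot)$ evaluated at the weights $s_j/p_j$ for $j\le i$ and $\frac1{1+\epsilon}$ for $j>i$. The right side is $A(\cdot)$ evaluated at $s_j/q_j$ for $j\le i$ and $\frac1{1-\epsilon}$ for $j>i$. So (3.3) holds for $i=0$, and in general it follows from the bounds on $u_1,\dots,u_i$.

Assume (3.3) after step $i-1$. Then $H(u)\succeq V^\top G_{i-1}^-V$. For any $G\succ0$ we have
$$V(V^\top GV)^{-1}V^\top\preceq G^{-1}, \tag{3.4}$$
because multiplying the left side by $G^{1/2}$ on both sides gives an orthogonal projection. Therefore $0\le z_i\le a_i$.

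If $p_i=1$, then $u_i=q_i=1$. If $p_i<1$, then $z_i<p_i$ by (3.2), and
$$\frac1{p_i}\le\frac{1-z_i}{p_i-z_i}\le\frac1{p_i-a_i}.$$
This completes the induction. ∎

**Proof of Theorem 3.1.** The inverses of $G^\pm$ can be updated in $O(d^2)$ operations per row by the Sherman–Morrison formula. This gives the running time.

By Lemma 3.2 and (3.1),
$$P(i\in S)=\mathbb E[p_i]\le\frac{\mathbb E[a_i+b_i]}\epsilon\le\frac1\epsilon\Big(\frac{1+\epsilon}\epsilon+\frac{1-\epsilon}\epsilon\Big)l_i=\frac{2l_i}{\epsilon^2}.$$

By (3.3), $\alpha A\preceq A(u)\preceq\beta A$ at all times. Since $R-\lambda V^\top V\succeq0$ and $\alpha<1<\beta$, part 1 follows. Lemma 3.3 and (3.2) verify the hypothesis of Theorem 2.2, which gives part 2. These two parts hold for every admissible rule.

For part 3, note that (3.3) implies
$$G^-+G^+\preceq(\beta-\alpha)A=\frac{4\epsilon}{1-\epsilon^2}A .$$
By convexity of the matrix inverse,
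$$(G^-)^{-1}+(G^+)^{-1}\succeq4(G^-+G^+)^{-1}\succeq\frac{1-\epsilon^2}\epsilon A^{-1}.$$
So if $p_i<1$, then (3.2) gives $l_i\le\epsilon^2p_i/(1-\epsilon^2)$. Also $H(u)\succeq\alpha V^\top AV$, so (3.4) gives $z_i\le l_i/\alpha$. For $\epsilon\le1/4$ we obtain
$$\frac{z_i}{p_i}\le\frac{\epsilon^2}{(1-\epsilon)^2}\le\frac{16}9\epsilon^2\le\frac19,\qquad u_i\le\frac{s_i}{p_i-z_i}\le(1+2\epsilon^2)\frac{s_i}{p_i}.$$
The bound on $u_i$ by $(1+2\epsilon^2)s_i/p_i$ is also true when $p_i=1$. Hence $\mathbb E[u_i]\le1+2\epsilon^2$. Now apply part 4 of Corollary 2.3 with $\alpha\ge3/5$. ∎

### 3.2 Consequences

**Regression with few responses.** For $\eta\le1/4$, an expected number of at most $8d_\lambda/\eta$ responses gives an unbiased estimator with loss factor $1+\eta$. The responses are arbitrary. The same responses give this guarantee for each subset of the features and each ridge parameter $\lambda'\ge\lambda$. By Corollary 2.3, they also give an unbiased estimate of the optimal loss of each of these models.

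**Averaging.** The matrix $A^{1/2}A(u)^{-1}A^{1/2}-I$ has mean zero and norm at most $\beta-1$. By the matrix Hoeffding inequality (Tropp, 2012), the average of $N$ independent copies has norm at most
$$(\beta-1)\sqrt{8\ln(2d/\delta)/N}$$
with probability at least $1-\delta$. So the error tends to zero as $N$ grows, although each copy keeps only $O(d_\lambda)$ rows in expectation when $\epsilon$ is constant.

**A deterministic algorithm.** Let $K_i=\sum_{j>i}x_jx_j^\top$ and
$$\Phi_i=\sum_{j\le i}s_j+\frac1\epsilon\operatorname{tr}\Big(K_i\big((G_i^-)^{-1}+(G_i^+)^{-1}\big)\Big).$$
Since $p_i\le(a_i+b_i)/\epsilon$, Lemma 3.2 shows that $\Phi_i$ is a supermartingale. Moreover $\Phi_0\le2d_\lambda/\epsilon^2$ and $\Phi_n=|S|$.

If unbiasedness is not needed, one can set each coin with $p_i<1$ to the value that makes $\Phi_i$ smaller. This finds a sparsifier with at most $2d_\lambda/\epsilon^2$ rows deterministically, in $O((n+d)d^2)$ operations.

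## 4 Samples of fixed size

From now on $\lambda=0$, the matrix $X$ has rank $d$, and we use the basic model. Theorem 3.1 bounds the sample size only in expectation. This cannot be avoided while (2.2) holds for all multi-affine $f$: the choice $f(u)=\prod_iu_i$ shows that with positive probability no row is deleted.

However, Corollary 2.3 uses only polynomials of degree at most $d+1$. For these we can enforce a hard limit on the size.

**Theorem 4.1.** *There are absolute constants $C_0$ and $C$ with the following property. For every $X\in\mathbb R^{n\times d}$ of rank $d$ and every integer $s\ge C_0d$, there is a finitely supported distribution of weights $u\ge0$ such that:*

1. *Every outcome has at most $s$ nonzero weights and satisfies*
$$e^{-\delta}A\preceq A(u)\preceq e^{\delta}A,\qquad\delta=C\sqrt{\frac ds\ln\frac sd}.$$
2. *Formula (2.2) holds for every multi-affine $f$ of degree at most $d+1$. In particular,*
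$$\mathbb E[A(u)^{-1}]=(X^\top X)^{-1},\qquad\mathbb E\big[A(u)^{-1}X^\top\operatorname{diag}(u)\big]=X^+ .$$
3. *For every $y$, $\ \mathbb E[L(w(u))]\le(1+Cd/s)\,L(w^*)$.*

Before the proof we state both theorems for graphs. Write $\mathcal L_\Gamma$ for the Laplacian of a connected weighted graph $\Gamma$. Write $\mu_\Gamma$ for the distribution that picks a spanning tree in proportion to the product of its edge weights.

**Corollary 4.2.** *Let $\Gamma$ have $N$ vertices and let $0<\epsilon\le1/2$. There is a random reweighted subgraph $\Gamma'$ such that*
$$(1-\epsilon)\mathcal L_\Gamma\preceq\mathcal L_{\Gamma'}\preceq(1+\epsilon)\mathcal L_\Gamma\ \text{ always},\qquad\mathbb E[\mathcal L_{\Gamma'}^+]=\mathcal L_\Gamma^+,\qquad\mathbb E[\mu_{\Gamma'}]=\mu_\Gamma .$$
*It can be chosen to have $O(N/\epsilon^2)$ edges in expectation, or $O(N\epsilon^{-2}\log(1/\epsilon))$ edges in every outcome.*

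**Proof.** Let $X$ be the signed incidence matrix, with each row scaled by the square root of its edge weight and one column removed. Then $A$ is the grounded Laplacian, and $\mathcal L_\Gamma^+=P(A^{-1}\oplus0)P$ with $P=I-\mathbf 1\mathbf 1^\top/N$. Size $N-1$ volume sampling from $X$ has distribution $\mu_\Gamma$. Apply Corollary 2.3 together with Theorem 3.1, at accuracy $\epsilon/3$, or with Theorem 4.1. ∎

The proof of Theorem 4.1 halves the number of rows repeatedly. We first show that one sweep fails to do this only with very small probability. We then show that polynomials of degree $d+1$ cannot depend on such a rare event, so the failures can be replaced by a mixture of successes.

### 4.1 Few rows are forced into the sample

**Lemma 4.3.** *For any admissible rule, let $F=\{i:\ p_i=1\text{ and }a_i+b_i>\epsilon/4\}$. Then*
$$\mathbb E\exp\big(\epsilon^2|F|/18\big)\le2^d .$$

**Proof.** Fix one sign and write $G_i$ and $\gamma$ for $G_i^\pm$ and $\gamma^\pm$. Let $c_i=x_i^\top G_{i-1}^{-1}x_i$, which is $a_i$ or $b_i$. With $K_i=\sum_{j>i}x_jx_j^\top$, define
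$$D_i=\frac{\det(G_i+\gamma K_i)}{\det G_i}=\det\big(I+\gamma K_i^{1/2}G_i^{-1}K_i^{1/2}\big).$$
Then $D_0=2^d$ by (3.1), and $D_n=1$.

If $p_i=1$, then $G_i=G_{i-1}+\gamma x_ix_i^\top$. The numerator is unchanged, so $D_i=D_{i-1}/(1+\gamma c_i)$.

If $p_i<1$, then $G_i^{-1}=G_{i-1}^{-1}+\xi gg^\top$, where $g=G_{i-1}^{-1}x_i\neq0$ and $\xi$ is a scalar determined by the coin. By Lemma 3.2, the conditional mean of $\xi$ is at most zero. The quantity $D_i$ is affine and nondecreasing in $\xi$. Hence its conditional mean is at most
$$\frac{\det(G_{i-1}+\gamma K_i)}{\det G_{i-1}}\le D_{i-1}.$$

It follows that $D_i\prod_{j\le i,\,p_j=1}(1+\gamma c_j)$ is a supermartingale. Therefore
$$\mathbb E\prod_{j\in F}(1+\gamma c_j)\le2^d .$$
Combining the two signs by the Cauchy–Schwarz inequality gives
$$\mathbb E\prod_{j\in F}\sqrt{(1+\gamma^-a_j)(1+\gamma^+b_j)}\le2^d .$$
Since $\gamma^\pm\ge\epsilon/2$, each factor is at least $\sqrt{1+\epsilon^2/8}\ge e^{\epsilon^2/18}$. ∎

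### 4.2 Halving without failure (proof of Theorem 4.1)

Choose $C_0\ge800$ so that $30\sqrt{(\ln r)/r}\le1/4$ for all $r\ge C_0$.

**Lemma 4.4.** *Let $X\in\mathbb R^{m\times d}$ have rank $d$, let $r=m/d\ge C_0$, and put $\epsilon=30\sqrt{(\ln r)/r}$. There is a finitely supported distribution of weights $u\ge0$ such that:*

* *every outcome has at most $m/2$ nonzero weights and satisfies $e^{-4\epsilon}A\preceq A(u)\preceq e^{4\epsilon}A$;*
* *formula (2.2) holds for every multi-affine $f$ of degree at most $d+1$;*
* *$\mathbb E[u_i]\le1+800/r$ for all $i$.*

**Proof.** Call row $i$ *heavy* if $l_i>16/r$, and *light* otherwise. The leverage scores sum to $d$, so at most $m/16$ rows are heavy. Let $\mathcal U$ be the set of $u\in[0,9]^m$ that have the first property in the lemma and equal 1 on all heavy rows. This set is compact.

*Step 1: separation.* Let
$$\varphi(u)=\bigg(\frac{\prod_{i\in T}u_i}{\det A(u)}\bigg)_{T\subseteq\{1..m\},\ |T|\le d+1}.$$
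The first two properties follow if $\varphi(\mathbf 1)$ lies in the convex hull of $\varphi(\mathcal U)$. Suppose it does not. Then some affine function is positive at $\varphi(\mathbf 1)$ and nonpositive on $\varphi(\mathcal U)$.

Multiply this function by $\det A(u)$, which is multi-affine of degree $d$. We get a multi-affine polynomial $f$ of degree at most $d+1$ with
$$f(\mathbf 1)>0,\qquad f\le0\ \text{ on }\mathcal U. \tag{4.1}$$
Fix the heavy coordinates at 1 and write $f(u)=\sum_Tf_T\prod_{i\in T}(u_i-1)$. Here $T$ ranges over sets of at most $d+1$ light rows.

*Step 2: a large positive value close to $\mathbf 1$.* Consider the points whose light coordinates are $1\pm\epsilon$ and whose heavy coordinates are 1. Let $B$ be the largest value of $f$ at these points, attained at $u^0$.

The average of $f$ over these points is $f(\mathbf 1)>0$. So $B>0$, and the average of $|f|$ is at most $2B$. The number $f_T\epsilon^{|T|}$ is the average of $f$ times a product of signs, and hence $|f_T|\epsilon^{|T|}\le2B$.

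There are at most $(er)^{d+1}$ sets $T$. So whenever the light coordinates of $u$ lie in $[0,9]$,
$$|f(u)|\le2B\Big(\frac{8er}\epsilon\Big)^{d+1}\le2B\,r^{3d}. \tag{4.2}$$
The last step uses $8er/\epsilon\le r^{3/2}$ and $d+1\le2d$.

*Step 3: one sweep from $u^0$.* Run BarrierDelete on the rows $\sqrt{u_i^0}\,x_i$ with the admissible rule
$$p_i=\begin{cases}1&\text{if $i$ is heavy or }a_i+b_i>\epsilon/4,\\ 1/4&\text{otherwise.}\end{cases}$$
Let $u'$ be the weights given by (2.1), and put $u_i=u_i^0u_i'$. Heavy rows have $u_i=1$. By Lemma 3.3 and (3.2), every row has $u_i\le4(1+\epsilon)/(1-\epsilon)\le9$. Also
$$\alpha A(u^0)\preceq A(u)\preceq\beta A(u^0),\qquad(1-\epsilon)A\preceq A(u^0)\preceq(1+\epsilon)A .$$
For $\epsilon\le1/4$ these bounds imply $e^{-4\epsilon}A\preceq A(u)\preceq e^{4\epsilon}A$. So $u\in\mathcal U$ unless more than $m/2$ rows survive.

Each survivor is heavy, or lies in the set $F$ of Lemma 4.3, or won a toss with probability $1/4$. So if $u\notin\mathcal U$, then $|F|\ge m/8$ or at least $5m/16$ tosses were won. By Lemma 4.3, Markov's inequality and Hoeffding's inequality,
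$$P(u\notin\mathcal U)\le2^de^{-\epsilon^2m/144}+e^{-m/128}\le2^{d+1}r^{-6d}, \tag{4.3}$$
where we used $\epsilon^2m=900\,d\ln r$.

The polynomial $f(u)$ is multi-affine in $u'$, so (2.2) applies to this sweep. Moreover $\det A(u^0)\le\beta^d\det A(u)$. Together with (4.1)–(4.3), this gives
$$B=f(u^0)=\mathbb E\Big[f(u)\,\frac{\det A(u^0)}{\det A(u)}\Big]\le2Br^{3d}\cdot\beta^d\cdot2^{d+1}r^{-6d}=4B\Big(\frac{2\beta}{r^3}\Big)^d<B .$$
This is a contradiction. So $\varphi(\mathbf 1)$ is a finite convex combination of points of $\varphi(\mathcal U)$, and we take this combination as our distribution.

*Step 4: the mean weights.* Heavy rows have $u_i=1$. For a light row let $\pi_i=u_i\,x_i^\top A(u)^{-1}x_i$. On $\mathcal U$,
$$\pi_i\le9\cdot e\cdot\frac{16}r\le\frac{400}r .$$
The polynomial $u_i\det\big(A(u)-u_ix_ix_i^\top\big)$ is multi-affine of degree at most $d+1$. Its ratio to $\det A(u)$ is $u_i(1-\pi_i)$. So (2.2) gives $\mathbb E[u_i(1-\pi_i)]=1-l_i$, and therefore
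$$\mathbb E[u_i]\le\frac1{1-400/r}\le1+\frac{800}r .\qquad\blacksquare$$

**Proof of Theorem 4.1.** Start with $u=\mathbf 1$. While more than $s$ weights are nonzero, apply Lemma 4.4 to the surviving rows $\sqrt{u_i}\,x_i$, and multiply their weights by the new ones. A multi-affine polynomial of degree at most $d+1$ remains such a polynomial in the new weights. So every round preserves (2.2), which proves part 2.

In any execution, number the rounds $j=0,1,\dots$ backwards from the last one. Every round at least halves the number of rows, so its ratio satisfies $r_j\ge2^js/d$. Since $(\ln r)/r$ is decreasing for $r\ge C_0$,
$$\sum_j120\sqrt{\frac{\ln r_j}{r_j}}=O\bigg(\sqrt{\frac ds\ln\frac sd}\bigg),\qquad\prod_j\Big(1+\frac{800}{r_j}\Big)\le e^{1600\,d/s}.$$
The first bound proves part 1.

For part 3, divide $u_i$ by the product of the factors $1+800/r$ over the rounds completed so far. Each factor is known before its round begins, so by Lemma 4.4 this quotient is a supermartingale. The second bound then gives
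$$\mathbb E[u_i]\le e^{1600\,d/s}=1+O(d/s).$$
By part 1, $A(u)$ is at least an absolute constant times $A$. Part 4 of Corollary 2.3 finishes the proof. ∎

## 5 Conclusions

The expectation formulas of volume sampling hold for any adaptive deletion rule that keeps each row with probability above its current leverage score, provided survivors are reweighted by (2.1). We used this freedom to enforce a spectral guarantee at linear sample size. The formulas involve only polynomials of degree at most $d+1$, and this let us impose a hard limit on the size as well.

Three questions remain open.

1. Can the factor 2 in Theorem 3.1 be removed?
2. Can the logarithm in part 1 of Theorem 4.1 be removed, and can that distribution be sampled in polynomial time?
3. Our weights use exact leverage scores, so they save responses and storage but not arithmetic. Can the first distribution of Corollary 4.2 be sampled in nearly linear time?

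## References

P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM Journal on Computing*, 2011.

J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

G. Bravo-Hermsdorff and L. M. Gunderson. A unifying framework for spectrum-preserving graph sparsification and coarsening. *NeurIPS*, 2019.

X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

M. Dereziński, B. Bartan, M. Pilanci and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.

M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021. arXiv:2011.10695.

M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

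M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 2018. arXiv:1806.01969.

M. Dereziński, M. K. Warmuth and D. Hsu. Leveraged volume sampling for linear regression. *NeurIPS*, 2018. arXiv:1802.06749.

M. Dereziński, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 2022. arXiv:1907.03411.

M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.

H. Li and A. Schild. Spectral subspace sparsification. *FOCS*, 2018.

C. Niu, S. Garg, M. Dereziński and Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955, 2026.

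C. Niu, Z. Liao, Z. Ling and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
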